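# Bandits with Cost Subsidy under Changing Rewards: Optimal Regret and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with cost subsidy, the learner seeks the cheapest arm whose mean reward is at least a $1-\alpha$ fraction of the best. Existing guarantees for quality regret and cost regret assume that the rewards never change, and the non-stationary problem has remained open. We settle it for $K\ge3$ arms and fixed $\alpha\in(0,1)$. Over $T$ rounds with $S\ge3$ stationary pieces, the minimax sum of the two regrets has order $\min\{T,\,S^{1/4}T^{3/4}+(KS)^{1/3}T^{2/3}\}$, up to a factor $\sqrt{\log(KT)}$. Two changes therefore raise the exponent from $2/3$ to $3/4$. We also determine the trade-off between the two regrets and the rate under a variation budget. When $S$ is unknown, we prove that no algorithm has sublinear regret for all $S=o(T)$, in contrast with ordinary bandits. For fixed $K$, we characterize up to logarithms which regrets can be attained simultaneously for all $S\ge3$.

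## 1 Introduction

Multi-armed bandits model repeated choices among options of unknown quality. When the options have different prices, a user will often accept a small loss of quality in return for a lower bill. Sinha et al. (2021) formalized this as *multi-armed bandits with cost subsidy*. An arm is acceptable if its mean is at least $1-\alpha$ times the best mean. The learner incurs quality regret for playing unacceptable arms, and cost regret for paying more than the price of the cheapest acceptable arm.

Their main example is the routing of text messages. Each carrier has a known price and an unknown delivery rate, and the rates fluctuate with outages and congestion. Suppose that a cheap carrier has been rejected because a premium carrier is much better, so traffic goes to a mid-priced one. If the premium carrier deteriorates, the cheap one becomes acceptable although its own rate has not moved. The sender can discover this only by paying for a carrier that it does not want to use.

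Sinha et al. (2021) proved that the stationary rate is $\tilde\Theta(K^{1/3}T^{2/3})$ and left the extension to non-stationary and adversarial rewards open. The later work that we know of also assumes stationarity (Hoang, Nguyen, and Tran 2024; Juneja, Joe-Wong, and Yağan 2025, 2026). Three questions remain. First, which benchmark can be learned when rewards change? Second, is the regret over $S$ pieces the sum of $S$ stationary regrets, as it is for ordinary bandits? Third, can the learner do without knowing $S$?

Our starting point is the rule that Hoang, Nguyen, and Tran (2024) use for Bayesian optimization with costly variable subsets. They intersect confidence bounds over time, compare the upper bound of each option with a single lower bound on the optimum, and reset the bounds if no option passes. We turn this reset into a way of deciding how much of the past to trust. Our contributions are the following.

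- We give an algorithm with quality regret $O(\epsilon T)$ and cost regret $\tilde O(\sqrt{ST}/\epsilon+KS/\epsilon^2)$, and we prove a matching lower bound. This yields the minimax rates for abrupt and for gradual change.
- We show that a stationary instance can be written exactly as a mixture of changing instances in which a cheaper arm is often acceptable. This rules out free adaptation to $S$.
- We determine the price of not knowing $S$, with a second algorithm and a matching lower bound.

## 2 Preliminaries

Throughout, $K\ge2$, $T\ge3$, $\Lambda=2\log(KT)>3$ and $x_+=\max\{x,0\}$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\Omega_\alpha$ hides a constant depending on $\alpha$, and $\tilde O_K$ hides a polynomial in $K$ and $\log T$.

### 2.1 Intersected confidence bounds

The maximum of several valid lower bounds is valid, and so is the minimum of several valid upper bounds. Let $\overline{lcb}$ be such a lower bound on the best mean, and $\overline{ucb}_i$ such an upper bound on the mean of arm $i$. Every acceptable arm satisfies
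$$\overline{ucb}_i\ge(1-\alpha)\overline{lcb}.$$
Playing the cheapest arm that passes this test therefore incurs no cost regret. If no arm passes, some bound must be invalid.

### 2.2 Tracking changing rewards

We use two standard subroutines, whose guarantees are stated in Appendix A.1.

*Exp3.S* (Auer et al. 2002) is a bandit algorithm that competes with every sequence of arms having at most $S$ constant pieces.

*Fixed share* (Herbster and Warmuth 1998) predicts the mean of one arm. It keeps a distribution on the grid $\{0,1/T,\dots,1\}$, initially uniform, and predicts the mean of that distribution. On receiving a sample $y$, it multiplies the weight of each point $g$ by $e^{-(g-y)^2/2}$ and normalizes. After every round, it mixes in the uniform distribution with weight $1/T$.

## 3 Problem Definition

There are $K$ arms with known costs $c_i\in[0,1]$, and a known subsidy factor $\alpha\in(0,1)$. An instance fixes in advance a reward distribution on $[0,1]$, with mean $\mu_t(i)$, for each round $t$ and arm $i$. All rewards are independent. In round $t$, the learner pulls an arm $i_t$ and sees only its reward. Put
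$$\mu_t^*=\max_i\mu_t(i),\qquad \mathcal C_t=\{i:\mu_t(i)\ge(1-\alpha)\mu_t^*\},\qquad c_t^*=\min_{i\in\mathcal C_t}c_i .$$
We apply the two measures of Sinha et al. (2021) round by round.

- Quality regret: $\displaystyle R_T^f=\mathbb E\sum_{t=1}^T\big((1-\alpha)\mu_t^*-\mu_t(i_t)\big)_+$.
- Cost regret: $\displaystyle R_T^c=\mathbb E\sum_{t=1}^T(c_{i_t}-c_t^*)_+$.

An instance belongs to $\mathcal E(S,\eta)$ if the rounds can be split into at most $S$ intervals, called pieces, on each of which every mean varies by at most $\eta$. We write $\mathcal E(S)=\mathcal E(S,0)$. An instance belongs to $\mathcal V(V)$ if $\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty\le V$. Starting a new piece whenever the accumulated variation would exceed $\eta>0$ gives
$$\mathcal V(V)\subseteq\mathcal E(1+\lfloor V/\eta\rfloor,\eta).\tag{1}$$

**Discussion.** One could instead follow the adversarial tradition and judge arms by their total rewards in hindsight. That benchmark cannot be learned, even if positive and negative regrets may cancel.

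Take two arms with costs $(0,1)$ and deterministic rewards $(0,1)$ in the first half of an even horizon. Let $x$ be the expected number of pulls of arm 2 in that half. If the rewards in the second half are $(0,0)$, the learner falls short of $1-\alpha$ times the best total by $(1-\alpha)T/2-x$. If they are $(1,0)$, arm 1 is acceptable in hindsight and the excess cost is at least $x$. One of these quantities is at least $(1-\alpha)T/4$. This argument is in the spirit of Mannor, Tsitsiklis, and Yu (2009), and it motivates the round-by-round benchmark.

## 4 Method

### 4.1 A known number of pieces

Fix a tolerance $\epsilon\in(0,1]$ with $\epsilon^2T\ge KS\Lambda$, and set
$$n=\Big\lceil\frac{\Lambda}{\epsilon^2}\Big\rceil,\qquad m=\Big\lfloor\min\Big\{\epsilon\sqrt{\frac{T}{S\Lambda}},\ \frac{\epsilon^2T}{KS\Lambda}\Big\}\Big\rfloor\ge1 .$$
Every $m$-th round is an exploration round, in which Exp3.S seeks high reward regardless of cost. The rewards of these rounds yield a lower bound on the best mean, whichever arms produced them. Refreshing this bound thus takes $n$ samples in total, instead of $n$ samples of each arm.

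For $0\le v<t$, consider the window of rounds $t-v,\dots,t-1$.

- If it contains $k\ge1$ exploration rounds, with average reward $\bar z$, put $l_t(v)=\bar z-\sqrt{\Lambda/k}-\epsilon$. Otherwise put $l_t(v)=0$.
- If it contains $k\ge1$ pulls of arm $i$, with average reward $\bar y$, put $u_{t,i}(v)=\bar y+\sqrt{\Lambda/k}+\epsilon$. Otherwise put $u_{t,i}(v)=1$.

For a memory length $0\le w<t$, define
$$\overline{lcb}_t(w)=\max_{v\le\min\{w,mn\}}l_t(v),\qquad \overline{ucb}_{t,i}(w)=\min_{v\le\min\{w,Kn\}}u_{t,i}(v),$$
$$\mathcal A_t(w)=\{i:\overline{ucb}_{t,i}(w)\ge(1-\alpha)\overline{lcb}_t(w)\}.$$
The set $\mathcal A_t(0)$ contains every arm, and the sets shrink as $w$ grows.

> **Algorithm 1: Expiring intersected bounds.** Input: $T,S,\epsilon$. In round $t$:
>
> 1. **Exploration.** If $m$ divides $t$, play the next step of Exp3.S, tuned for $\lfloor T/m\rfloor$ steps and $S$ pieces.
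> 2. **Exploitation.** Otherwise, find the largest $w_t<t$ with $\mathcal A_t(w_t)\ne\emptyset$, and pull the cheapest arm in that set.

### 4.2 An unknown number of pieces

Without $S$, the learner must check whether its confidence bounds are valid. The second algorithm does so with *audits*, which are runs of consecutive pulls of one arm. It works in stages and doubles its tolerance $\epsilon$ when the audits raise an alarm.

In a stage with $\epsilon\le1/2$, the *short* lengths are the powers of two in $[2,\epsilon^{-2}]$, and the *long* length is $\lceil16\Lambda/\epsilon^2\rceil$. Let $\mathcal L$ be the set of all these lengths, and put $p=\epsilon/(K(|\mathcal L|+1))$.

Suppose an audit starts with prediction $\hat\mu$ and collects rewards $y_1,\dots,y_\ell$ with average $\bar y$. With $y_{\ell+1}=y_1$, its score is
$$Z=\begin{cases}\min\{\ell(\bar y-\hat\mu)^2,9\Lambda\}-\dfrac1{2\ell}\displaystyle\sum_{s=1}^\ell(y_s-y_{s+1})^2,&\ell\text{ short},\\[2mm] \mathbf 1\{|\bar y-\hat\mu|>\epsilon/2\},&\ell\text{ long}.\end{cases}$$
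The subtracted term removes the unknown noise variance. The alarm level is $h_\ell=\epsilon^4T+30\Lambda^2\sqrt{\epsilon T/\ell}$ for short $\ell$, and $h_\ell=\epsilon^4T$ for the long $\ell$.

> **Algorithm 2: Audited bounds.** Input: $T$ and $\epsilon_0\in[T^{-1/4},1]$. Set $\epsilon=\epsilon_0$.
>
> 1. If $\epsilon>1/2$, play arbitrarily until the end. Otherwise start a fresh fixed-share predictor $\hat\mu_t(i)$ for each arm, and set $Y_\ell=0$ for all $\ell\in\mathcal L$.
> 2. In each round with no audit in progress, draw one of the following actions.
>    - With probability $p$ for each $i$: pull arm $i$ and give the reward to its predictor.
>    - With probability $p/\ell$ for each pair $(i,\ell)$: audit arm $i$ for $\ell$ rounds and add the score to $Y_\ell$.
>    - Otherwise, exploit: pull the cheapest arm with $\hat\mu_t(i)+\epsilon\ge(1-\alpha)(\max_j\hat\mu_t(j)-\epsilon)$.
> 3. As soon as some $Y_\ell>h_\ell$, double $\epsilon$ and return to step 1.

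## 5 Main theorems

**Theorem 1.** *Let $\epsilon\in(0,1]$ satisfy $\epsilon^2T\ge KS\Lambda$. For all costs and every instance in $\mathcal E(S,\epsilon)$, Algorithm 1 has*
$$R_T^f=O(\epsilon T),\qquad R_T^c=O\Big(\frac{\sqrt{ST\Lambda}}{\epsilon}+\frac{KS\Lambda}{\epsilon^2}\Big).$$

The two cost terms correspond to two kinds of change. If an arm improves, the learner must find it among $K$ candidates, but a delay loses only a little quality per round. If the best arm deteriorates, no search is needed, but each round of delay can waste a constant cost.

Both terms are necessary. All our lower bounds use the costs $c^\circ=(0,\tfrac12,1,\dots,1)$ and Bernoulli rewards.

**Theorem 2.** *Let $K\ge3$, $3\le S\le T$ and $0<\epsilon\le\alpha/8$, with costs $c^\circ$. Suppose an algorithm has $R_T^f\le(1-\alpha)\epsilon T/256$ on every instance in $\mathcal E(S)\cap\mathcal V(S\epsilon)$. Then on some instance in this class,*
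$$R_T^c=\Omega\Big(\min\Big\{T,\ \frac{\sqrt{ST}}{\epsilon}+\frac{KS}{\epsilon^2}\Big\}\Big).$$

**Corollary 3.** *Let $K\ge3$. For worst-case costs, the minimax value of $R_T^f+R_T^c$ is $\Omega_\alpha(M)$ and $O(M\sqrt\Lambda)$, where*
$$M=\begin{cases}\min\{T,\ S^{1/4}T^{3/4}+(KS)^{1/3}T^{2/3}\}&\text{on }\mathcal E(S),\ 3\le S\le T,\\ \min\{T,\ V^{1/5}T^{4/5}+(KV)^{1/4}T^{3/4}\}&\text{on }\mathcal V(V),\ 1\le V\le T.\end{cases}$$

The sum of $S$ stationary regrets, $(KS)^{1/3}T^{2/3}$, is therefore unattainable in general. In the other direction, periodically restarting the stationary algorithm gives a bound of $\tilde O((KS)^{1/4}T^{3/4})$, whose dependence on $K$ is too large.

The next lemma shows that good stationary performance has a further price.

**Lemma 4.** *Let $K\ge3$, $S\ge33$ and $0<\epsilon\le\alpha/8$, with costs $c^\circ$. Suppose an algorithm has $R_T^f\le(1-\alpha)\epsilon T/16$ on every stationary instance.*

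*(a) On some instance in $\mathcal E(S)$, it has $R_T^c=\Omega(\min\{T,S/\epsilon\})$.*

*(b) If it also has $R_T^c\le\epsilon T$ on every stationary instance, then on some instance in $\mathcal E(S)$ it has $R_T^c=\Omega(\min\{T,\ S/\epsilon^2,\ (ST/\epsilon^5)^{1/3}\})$.*

Apply part (a) with $S=\lceil\epsilon T\rceil$ and $\epsilon\to0$ slowly. Any algorithm with sublinear stationary quality regret then has *linear* cost regret on an instance with $o(T)$ changes, and hence with $o(T)$ variation. Ordinary bandits admit optimal regret without knowledge of either quantity (Auer, Gajane, and Ortner 2019; Chen et al. 2019).

These are the only obstacles to adaptation. For a given algorithm, let $R(S)$ be the supremum of $R_T^f+R_T^c$ over $\mathcal E(S)$, and define
$$\Psi_\epsilon(S)=\epsilon T+S^{1/4}T^{3/4}+\frac S\epsilon+\min\Big\{\frac S{\epsilon^2},\Big(\frac{ST}{\epsilon^5}\Big)^{1/3}\Big\}.$$

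**Theorem 5.** *(a) For all costs and every $\epsilon_0\in[T^{-1/4},1]$, Algorithm 2 has $R(S)=\tilde O_K(\min\{T,\Psi_{\epsilon_0}(S)\})$ simultaneously for all $S$.*

*(b) Let $K\ge3$, with costs $c^\circ$. For any algorithm, put $\epsilon_0=R(3)/T$. Then $\epsilon_0=\Omega_\alpha(T^{-1/4})$, and $R(S)=\Omega_\alpha(\min\{T,\Psi_{\epsilon_0}(S)\})$ for all $3\le S\le T$.*

**Practical Considerations.** A user who does not know $S$ has one choice to make, namely the regret $\epsilon_0T$ to accept in a nearly stationary environment. The smallest choice, $\epsilon_0=T^{-1/4}$, gives the following orders for fixed $K$, up to logarithms.

| Number of pieces | Regret |
|---|---|
| $3\le S\le T^{1/3}$ | $S^{1/4}T^{3/4}$, as if $S$ were known |
| $T^{1/3}\le S\le T^{3/8}$ | $S\sqrt T$ |
| $T^{3/8}\le S\le T^{3/4}$ | $S^{1/3}T^{3/4}$ |
| $S\ge T^{3/4}$ | $T$ |

## 6 Related work

The model and the test that compares upper with lower confidence bounds are due to Sinha et al. (2021). Hoang, Nguyen, and Tran (2024) carry the test to Gaussian process optimization, with the intersection and reset that Algorithm 1 builds on. Juneja, Joe-Wong, and Yağan (2025, 2026) give instance-dependent bounds. Their second paper exploits the fact that an arm can be rejected without identifying the best one. None of these papers allows rewards to change. Zhang, Zhu, and Xie (2026) do allow changes, but study a single satisficing objective with a fixed threshold.

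Several of our tools come from ordinary non-stationary bandits. Sliding windows, and lower bounds that hide a change in a rarely sampled interval, appear in Garivier and Moulines (2011). The variation budget is due to Besbes, Gur, and Zeevi (2014). Randomly timed tests at several scales are used by Auer, Gajane, and Ortner (2019) and Chen et al. (2019). Marinov and Zimmert (2021) rule out adaptation to the number of comparator switches using an adaptive adversary. Our instances are fixed in advance.

Our audit score uses the successive-difference variance estimator (von Neumann 1941). The random signs in Lemma 4(b) follow the mixture method of nonparametric testing (Ingster and Suslina 2003), here applied to a learner that chooses when to sample.

## 7 Conclusion

We determined the minimax regret of bandits with cost subsidy under abrupt and gradual change, and the price of not knowing the number of changes. The difficulty is that the arm which sets the quality standard need not be one that the learner wants to play. Our matching lower bounds use three arms and a positive subsidy, so they do not cover $K=2$ or $\alpha=0$. We have also not optimized the dependence on $K$ in Theorem 5.

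## Appendix A: Theoretical Proofs

### A.1 Lemmas

**Lemma 6** (Azuma–Hoeffding; Freedman 1975).

*(a) Let $y_r\in[0,1]$ be adapted, and let $J_r\in\{0,1\}$ be predictable with $\sum_rJ_r\le k$. Then $|\sum_rJ_r(y_r-\mathbb E[y_r\mid\text{past}])|\le\sqrt{\Lambda k}$, except with probability at most $2e^{-2\Lambda}=2(KT)^{-4}$.*

*(b) Suppose a martingale starts at $0$, has increments at most $b$, and has total conditional variance at most $v$. The probability that it ever reaches $x>0$ is at most $\exp(-x^2/(2v+2bx/3))$.*

**Lemma 7** (Auer et al. 2002, Section 8). *Fix any rewards in $[0,1]$ for $N$ steps, and any sequence of arms with at most $S$ constant pieces. Exp3.S, tuned for $(N,K,S)$, has expected regret $O(\sqrt{KSN\log(KN)})$ against that sequence.*

**Lemma 8** (after Herbster and Warmuth 1998). *For every grid-valued sequence $(g_t)$ with at most $S$ constant pieces, fixed share satisfies*
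$$\sum_{t\text{ sampled}}\big[(\hat\mu_t-y_t)^2-(g_t-y_t)^2\big]\le2+2S\log(T(T+1)).$$

*Proof.* The map $g\mapsto e^{-(g-y)^2/2}$ is concave on $[0,1]$. Hence $\exp(-\frac12\sum(\hat\mu_t-y_t)^2)$ is at least the product of the normalizing constants. That product is the average of $\exp(-\frac12\sum(g_t-y_t)^2)$ over paths that start uniformly and are redrawn with probability $1/T$ per round. The given path has probability at least $e^{-1}(T(T+1))^{-S}$. ∎

**Lemma 9** (chain rule and Pinsker's inequality; see Lattimore and Szepesvári 2020, Chapters 14–15). *Let $P,Q$ be the laws of one algorithm's history in two environments with binary rewards. Let $a_t,b_t$ be the conditional means of the observed reward, given the past and $i_t$. Suppose that always $a_t=b_t$ or $a_t,b_t\in[\frac12,\frac34]$. Then every statistic with values in $[0,1]$ has expectations under $P$ and $Q$ that differ by at most*
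$$\Big(3\,\mathbb E_P\sum_t(a_t-b_t)^2\Big)^{1/2}.$$

The constant follows from $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))\le6(a-b)^2$ on $[\frac12,\frac34]$.

### A.2 Proof of Theorem 1

Consider $K+1$ streams of rewards: the pulls of each arm, and the exploration rounds. Apply Lemma 6(a) to the first $k$ rewards of each stream from round $s$ onward, for all $s,k\le T$. All these bounds hold together with probability at least $1-1/T$. The complementary event adds at most $1\le\epsilon T$ to the quality regret and at most $1$ to the cost regret. We work on the good event.

Let $a_t$ be the number of rounds before $t$ in its piece. For $v\le a_t$, we have $l_t(v)\le\mu_t^*$ and $u_{t,i}(v)\ge\mu_t(i)$. Thus $\mathcal C_t\subseteq\mathcal A_t(a_t)$. In an exploitation round this gives
$$w_t\ge a_t,\qquad i_t\in\mathcal A_t(w_t)\subseteq\mathcal A_t(a_t).\tag{2}$$

**Cost regret.** If $a_t\ge n\max\{m,K\}$, then $\mathcal A_t(w_t)=\mathcal A_t(a_t)\supseteq\mathcal C_t$, so exploitation incurs no cost regret. Therefore
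$$R_T^c\le T/m+Sn(m+K)+1.$$
Substituting $m$ and $n$ gives the stated bound.

**Quality regret in exploration rounds.** Let $N=\lfloor T/m\rfloor$ and $g_k=\mu^*_{km}-\mu_{km}(i_{km})\ge0$. Compare Exp3.S with the sequence that plays, in each piece, an arm that is best at its start. This sequence loses at most $2\epsilon$ per round. Lemma 7 and $KS\Lambda m\le\epsilon^2T$ give the unconditional bound
$$m\,\mathbb E\sum_{k\le N}g_k\le2\epsilon T+O(\sqrt{KS\Lambda mT})=O(\epsilon T).\tag{3}$$
In particular, exploration contributes $O(\epsilon T)$.

**Quality regret in exploitation rounds.** By (2), the regret in such a round is at most the sum of two nonnegative terms,
$$\big[\overline{ucb}_{t,i_t}(a_t)-\mu_t(i_t)\big]+\big[\mu_t^*-\overline{lcb}_t(a_t)\big].\tag{4}$$

For the first term, cut the pieces into $P\le S+T/(Kn)$ intervals of length at most $Kn$. Suppose $i_t$ has been pulled $k$ times earlier in its interval. The window that begins at the start of this interval bounds the term by $2\epsilon+3\sqrt{\Lambda/(k+1)}$, including when $k=0$. By Cauchy–Schwarz, these terms sum to at most
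$$2\epsilon T+6\sqrt{\Lambda KPT}=O(\epsilon T).$$

For the second term, let $j$ count the exploration rounds before $t$ in its piece. Within a piece, each value of $j$ occurs for at most $m$ rounds. The rounds with $j=0$ contribute at most $Sm\le\epsilon T$.

For $j\ge1$, use the shortest window containing the last $h(j)=\min\{\lceil j/2\rceil,n\}$ exploration rounds. Its length is at most $\min\{a_t,mn\}$, so
$$\mu_t^*-\overline{lcb}_t(a_t)\le2\epsilon+2\sqrt{\frac{\Lambda}{h(j)}}+\frac1{h(j)}\sum_{k:\ km\text{ in the window}}g_k .$$
Since $\sqrt{\Lambda/h(j)}\le\epsilon+\sqrt{2\Lambda/j}$, the first two summands total $O(\epsilon T+m\sqrt{\Lambda SN})=O(\epsilon T)$.

The $r$-th exploration round of a piece lies in the window only when $r\le j<r+h(j)$. There are at most $\min\{r,n\}\le2h(r)$ such values of $j$, and each has $h(j)\ge h(r)$. Each $g_k$ therefore receives total weight at most $2m$. Equation (3) completes the proof. ∎

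### A.3 Proof of Theorem 2

We use the following configurations of Bernoulli means.

- In *state $0$*, arm 1 has mean $(1-\alpha)/2$ and all other arms have mean $1/2$. Arm 1 is acceptable. Arm 2 incurs cost regret $1/2$, and each arm $j\ge3$ incurs cost regret $1$.
- In *state $j$*, for $j\ge3$, the mean of arm $j$ is raised to $1/2+\epsilon$. Arm 1 now incurs quality regret $(1-\alpha)\epsilon$. Arm 2 remains acceptable, so arm $j$ incurs cost regret $1/2$.

Take $B=\lfloor S/3\rfloor\ge S/5$ blocks of length $H=\lfloor T/B\rfloor$, so that $BH\ge T/2$. Leftover rounds keep the last state.

We construct two priors on a block, each with its own number $D$. Each prior gives probability $1/2$ to a null instance and spreads the rest uniformly over some alternatives. We show that the prior averages $F,C$ of the quality and cost regrets in the block satisfy, for every algorithm,
$$\frac{F}{(1-\alpha)\epsilon H}+\frac CD\ge\frac1{64}.\tag{5}$$
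Write $F_0,C_0$ for the regrets under the null and $F_1,C_1$ for their averages over the alternatives. Bars also denote averages over the alternatives.

**The best arm deteriorates.** Put $D=\min\{H,\sqrt H/\epsilon\}$ and $h=\lceil D\rceil\le\min\{H,2D\}$. The block contains $\lfloor H/h\rfloor\ge H/(2h)$ disjoint intervals $I_j$ of length $h$. The null is state 3 throughout. Alternative $j$ changes it to state 0 on $I_j$.

Let $n_j$ be the expected number of pulls of arm 3 in $I_j$ under the null. Let $x_j$ and $x_j'$ be the expected fractions of $I_j$ spent on arm 1 under the null and under alternative $j$. Lemma 9 gives
$$x_j'-x_j\le\sqrt{3\epsilon^2n_j}\le\tfrac12+2\epsilon^2n_j.$$
Averaging over $j$,
$$\frac12\le\bar x+2\epsilon^2\bar n+(1-\bar x')\le\frac{2F_0}{(1-\alpha)\epsilon H}+\frac{8\epsilon^2h}{H}C_0+\frac{2C_1}h .$$
Since $8\epsilon^2h/H\le16/D$, this proves (5).

**Some arm improves.** Put $D=\min\{H,(K-2)/\epsilon^2\}$. The null is state 0 throughout, and alternative $j\ge3$ is state $j$ throughout. Let $n_j$ be the expected number of pulls of arm $j$ under the null. Let $x$ and $x_j'$ be the expected fractions of the block spent on arm 1 under the null and under alternative $j$. As before, $x-x_j'\le\frac12+2\epsilon^2n_j$, so
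$$\frac12\le(1-x)+2\epsilon^2\bar n+\bar x'\le\frac{4C_0}D+\frac{F_1}{(1-\alpha)\epsilon H}.$$
This proves (5) again.

**Combining the blocks.** Fix one of the two priors and draw the blocks independently from it. Every resulting instance lies in $\mathcal E(S)\cap\mathcal V(S\epsilon)$. Inequality (5) holds in each block conditionally on the past. After summing over blocks, the quality terms total at most $B/128$ by hypothesis. The average cost regret is thus at least $BD/128$.

For the first prior, $BD=\Omega(\min\{T,\sqrt{ST}/\epsilon\})$. For the second, $BD=\Omega(\min\{T,KS/\epsilon^2\})$. Taking the larger proves the theorem. ∎

### A.4 Proof of Corollary 3

For $\mathcal E(S)$, let $\rho=\min\{1,\max\{(S/T)^{1/4},(KS/T)^{1/3}\}\}$. For $\mathcal V(V)$, let $\rho=\min\{1,\max\{(V/T)^{1/5},(KV/T)^{1/4}\}\}$. In both cases $\rho T\le M\le2\rho T$.

For the upper bound, put $\epsilon=2\rho\sqrt\Lambda$. The claim is trivial if $\epsilon>1$, so assume $\epsilon\le1$. For $\mathcal V(V)$, use (1) with $S=1+\lfloor V/\epsilon\rfloor\le2V/\rho$. In both cases $S\le2\rho^4T$ and $KS\le2\rho^3T$. Theorem 1 applies and gives total regret $O(\rho T\sqrt\Lambda)$.

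For the lower bound, put $\epsilon=\alpha\rho/8$. For $\mathcal V(V)$, take $S=\min\{T,\lfloor3V/\rho\rfloor\}$, which satisfies $S\ge\max\{3,V/\rho\}$ and $S\epsilon\le V$. In both cases $S\ge\rho^4T$ or $KS\ge\rho^3T$. By Theorem 2, one of the two regrets is $\Omega_\alpha(\rho T)$ on some instance. ∎

### A.5 Proof of Lemma 4

Let $P_0$ denote the stationary instance in state 3, and put $q=1/2+\epsilon$. By hypothesis, arm 1 is pulled at most $T/16$ times in expectation under $P_0$. We alter only arm 3. Whenever its mean is at most $1/2$, arm 1 is acceptable and every other arm incurs cost regret at least $1/2$.

**Part (a).** Let $\ell=\min\{T,\lfloor1/(4\epsilon)\rfloor\}\ge2$, and form $\lfloor T/\ell\rfloor\ge T/(2\ell)$ blocks of length $\ell$. Select the
$$b=\min\{\lfloor T/\ell\rfloor,\lfloor(S-1)/4\rfloor\}$$
blocks with the fewest expected pulls of arm 1 under $P_0$. Together they contain at most $b\ell/8$ such pulls in expectation.

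Generate the rewards of arm 3 under $P_0$ as $\mathbf 1\{U_t\le q\}$, with independent uniform variables $U_t$. In each selected block, condition on the position and the value $u$ of the smallest $U_t$. The other $\ell-1$ variables in the block are then independent and uniform on $[u,1]$. Their rewards are independent Bernoulli variables with mean
$$\frac{(q-u)_+}{1-u},$$
and the reward at the position of the minimum is deterministic.

Each outcome of this conditioning is an instance in $\mathcal E(4b+1)\subseteq\mathcal E(S)$. The mixture of these instances is exactly $P_0$, so the bound $b\ell/8$ also holds on average over them.

The displayed mean is at most $1/2$ when $u\ge2\epsilon$, which has probability $(1-2\epsilon)^\ell\ge1/2$. On average, arm 1 is therefore acceptable in at least $b(\ell-1)/2\ge b\ell/4$ rounds of the selected blocks. The average cost regret is at least
$$\frac12\Big(\frac{b\ell}4-\frac{b\ell}8\Big)=\Omega(\min\{T,S/\epsilon\}).$$

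**Part (b).** Put
$$Y=\min\{T,\ S/\epsilon^2,\ (ST/\epsilon^5)^{1/3}\},\qquad\gamma=1/200,\qquad\ell=\lfloor\gamma Y/S\rfloor.$$
If $\ell=0$, part (a) gives the claim. Otherwise form $B=\lfloor T/\ell\rfloor$ blocks of length $\ell$, and set $\lambda=S/33\ge1$ and $\rho=\lambda/B$. Then
$$\ell\epsilon^2\le\gamma,\qquad\rho\le\gamma Y/T\le\tfrac12,\qquad\rho^2\ell\epsilon^5T\le\gamma^3.\tag{6}$$
In block $b$, give arm 3 the mean $q+\xi_b\epsilon$. The $\xi_b$ are independent, equal to $+1$ and $-1$ with probability $\rho/2$ each, and equal to $0$ otherwise. Leftover rounds stay in state 3. Call the mixture $Q$.

*The mixture is close to $P_0$.* Fix a block. Let $J_t=\mathbf 1\{i_t=3\}$, and let $\tau$ be the sum of $J_t$ over the block. Let $L_t^\pm$ be the likelihood ratio of mean $q\pm\epsilon$ to mean $q$ for the rewards of arm 3 seen in this block before round $t$. By Bayes' rule, the predictive mean of arm 3 under $Q$ is $q+\delta_t$, where
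$$|\delta_t|=\frac{(\rho\epsilon/2)\,|L_t^+-L_t^-|}{1-\rho+(\rho/2)(L_t^++L_t^-)}\le\rho\epsilon|L_t^+-L_t^-|.$$

Under $P_0$, either ratio $L_t$ is a martingale that starts at $1$. Its increments have conditional variance $\chi J_tL_t^2$, where $\chi=\epsilon^2/(q(1-q))\le5\epsilon^2$. With $A=\mathbb E_0\sum_tJ_tL_t^2$, it follows that
$$\mathbb E_0\sum_tJ_t(L_t-1)^2\le\ell\chi A,\qquad A\le2\mathbb E_0\tau+2\ell\chi A.$$
Since $\ell\chi\le1/4$, we get $A\le4\mathbb E_0\tau$. Hence $\mathbb E_0\sum_tJ_t\delta_t^2\le80\rho^2\epsilon^4\ell\,\mathbb E_0\tau$ in this block.

The cost hypothesis allows at most $2\epsilon T$ expected pulls of arm 3 under $P_0$. By Lemma 9 and (6), the expectation of any statistic in $[0,1]$ changes by at most $\sqrt{480\gamma^3}<1/8$ between $P_0$ and $Q$.

*The learner misses the blocks with $\xi_b=-1$.* Let $x_b$ be the fraction of block $b$ spent on arm 1. Its average over blocks has expectation at most $1/8$ under $P_0$, and hence at most $1/4$ under $Q$.

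The history before block $b$ is independent of $\xi_b$. Lemma 9, applied within the block, shows that the values of $\mathbb E_Q[x_b\mid\xi_b]$ differ by at most $\sqrt{12\ell\epsilon^2}\le1/4$. Let $W$ count the rounds in blocks with $\xi_b=-1$ in which arm 1 is not pulled. Then
$$\mathbb E_QW\ge\frac{\rho\ell}2\sum_b\Big(1-\mathbb E_Qx_b-\frac14\Big)\ge\frac{\lambda\ell}4 .$$

*The number of pieces.* Let $N$ count the nonzero $\xi_b$. Then $W\le\ell N$ and $\mathbb EN^2\le2\lambda^2$, so $\mathbb E_Q[W\mathbf 1\{N>16\lambda\}]\le\lambda\ell/8$. Some instance with $N\le16\lambda$ therefore has $\mathbb EW\ge\lambda\ell/8$. It has at most $2N+1\le S$ pieces, and its cost regret is at least $\lambda\ell/16=\Omega(Y)$. ∎

### A.6 Proof of Theorem 5

**Part (a).** Fix an instance in $\mathcal E(S)$. We write $\lesssim$ for an inequality up to a polynomial in $K$ and $\log T$. For the analysis, extend the instance beyond $T$ by repeating its last distributions, and complete any audit cut off by the horizon.

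Consider a stage with $T^{-1/4}\le\epsilon\le1/2$, and condition on the history before it. Let $\mathcal D$ be the set of its rounds in which an action is drawn. Put $e_t(i)=\mu_t(i)-\hat\mu_t(i)$. Call $t\in\mathcal D$ *bad* if $\max_i|e_t(i)|>\epsilon$, and let $N$ count the bad rounds.

Sampling and audits use at most $\epsilon T$ rounds in expectation. In an exploitation round that is not bad, every acceptable arm passes the test, and every arm that passes has quality regret at most $4\epsilon$. The expected regret of the stage is therefore
$$O(\epsilon T+\mathbb EN).\tag{7}$$

*Step 1: prediction error.* Apply Lemma 8 to each arm, with its means rounded to the grid. On taking expectations, the reward variances cancel, and rounding adds at most $1/T$ per arm. Each arm is sampled with probability $p$ at each $t\in\mathcal D$. Thus $G=\sum_{t\in\mathcal D}\sum_ie_t(i)^2$ satisfies
$$p\,\mathbb EG\lesssim S.\tag{8}$$

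*Step 2: mean scores.* Fix $\ell\in\mathcal L$, and let $k_t$ count the changes of the mean vector within rounds $t,\dots,t+\ell-1$. Then $\sum_tk_t\le S\ell$. Let $z_{t,i}$ be the conditional mean score of an audit of arm $i$ and length $\ell$ started at $t$. We claim that
$$z_{t,i}\le\ell e_t(i)^2+9\Lambda\mathbf 1\{k_t>0\}+T^{-3},\tag{9}$$
and that
$$\sum_iz_{t,i}\ge\begin{cases}\ell\epsilon^2\,\mathbf 1\{t\text{ bad},\,k_t=0\}-Kk_t/\ell-KT^{-3},&\ell\text{ short},\\ \frac12\mathbf 1\{t\text{ bad},\,k_t=0\},&\ell\text{ long}.\end{cases}\tag{10}$$

For short $\ell$, let $\mu_1,\dots,\mu_\ell$ be the means during the audit, with average $\bar\mu$ and $\mu_{\ell+1}=\mu_1$. Put $A=\sqrt\ell\,|\bar\mu-\hat\mu_t(i)|$. Without the truncation at $9\Lambda$, the variances cancel and the mean score equals
$$A^2-\frac1{2\ell}\sum_s(\mu_s-\mu_{s+1})^2\in[A^2-k_t/\ell,\ A^2].$$
Together with $Z\le9\Lambda$, this gives (9).

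If $A\le2\sqrt\Lambda$, Lemma 6(a) shows that truncation lowers the mean by at most $2\ell(KT)^{-4}\le T^{-3}$. If $A>2\sqrt\Lambda$, the first term of the score is at least $\Lambda$ with probability at least $1/2$, so the mean is at least $(\Lambda-1)/2\ge1$. In either case,
$$z_{t,i}\ge\min\{A^2,1\}-k_t/\ell-T^{-3}.$$
Since $\ell\epsilon^2\le1$, this gives (10).

For the long $\ell$, the score lies in $[0,1]$, which settles both claims when $k_t>0$. When $k_t=0$, we have $|\bar y-\mu_t(i)|\le\epsilon/4$ except with probability $T^{-3}$. So $z_{t,i}\le T^{-3}$ if $|e_t(i)|\le\epsilon/4$, and otherwise $z_{t,i}\le1\le\ell e_t(i)^2$. Also $z_{t,i}\ge1/2$ if $|e_t(i)|>\epsilon$. This proves both claims.

*Step 3: the probability of an alarm.* Treat each drawn action, including a whole audit, as one step. There are at most $T$ steps. The process $Y_\ell$ minus the running sum of $(p/\ell)\sum_iz_{t,i}$ is a martingale. By (9), this running sum never exceeds
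$$U=pG+9\Lambda KpS+1,$$
and $\mathbb EU\lesssim S$ by (8).

For short $\ell$, the martingale has increments at most $10\Lambda$ and total conditional variance at most $81\Lambda^2\epsilon T/\ell$. Also $\epsilon T/\ell\ge\epsilon^3T\ge1$. By Lemma 6(b), it reaches $30\Lambda^2\sqrt{\epsilon T/\ell}$ with probability at most $e^{-2\Lambda}$. Outside that event, an alarm at length $\ell$ requires $U>\epsilon^4T$.

For the long $\ell$, we have $Y_\ell\ge0$ and $\mathbb EY_\ell\le\mathbb EU$. Markov's inequality and a union bound over $\mathcal L$ give
$$\Pr(\text{the stage ends with an alarm})\lesssim\min\Big\{1,\frac S{\epsilon^4T}\Big\}\le\frac1\epsilon\Big(\frac ST\Big)^{1/4}.\tag{11}$$

*Step 4: the number of bad rounds.* At the end of the stage, $Y_\ell\le h_\ell+9\Lambda$ for every $\ell$. Optional stopping gives
$$\mathbb E\sum_{t\in\mathcal D}\sum_iz_{t,i}\le\frac\ell p(h_\ell+9\Lambda).$$
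At least $N-S\ell$ bad rounds have $k_t=0$. We combine this with (10), $1/p\lesssim1/\epsilon$ and $\epsilon^4T\ge1$. The long length gives
$$\mathbb EN\lesssim\epsilon T+S/\epsilon^2,\tag{12}$$
and every short length gives
$$\mathbb EN\lesssim\epsilon T+S\ell+\frac S{\ell\epsilon^2}+\sqrt{\frac T{\epsilon^5\ell}}.\tag{13}$$

Let $X=(ST/\epsilon^5)^{1/3}$. If $X\ge S/\epsilon^2$, use (12). Otherwise $\ell^*=\max\{1/\epsilon,X/S\}$ lies in $[2,\epsilon^{-2}]$, and we use (13) with the power of two in $(\ell^*/2,\ell^*]$. Its last three terms are at most $S/\epsilon+X$, $2S/\epsilon$ and $\sqrt2X$. In both cases,
$$\mathbb EN\lesssim\epsilon T+S/\epsilon+\min\{S/\epsilon^2,X\}.\tag{14}$$

*Step 5: summing over stages.* The last two terms of (14) decrease in $\epsilon$. By (7), each stage therefore has expected regret $\lesssim\epsilon T+\Psi_{\epsilon_0}(S)$. This also holds trivially for a final stage with $\epsilon>1/2$.

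A stage with tolerance $2\epsilon$ is reached only after an alarm at tolerance $\epsilon$. By (11), its term $2\epsilon T$ contributes $\lesssim S^{1/4}T^{3/4}$ in expectation. There are $O(\log T)$ stages, and the total regret never exceeds $2T$. This proves (a).

**Part (b).** The lower bound in Corollary 3 was proved with costs $c^\circ$. It gives $R(S)=\Omega_\alpha(S^{1/4}T^{3/4})$, and in particular $\epsilon_0=\Omega_\alpha(T^{-1/4})$. Also $R(S)\ge R(3)=\epsilon_0T$.

For $S<33$, the other two terms of $\Psi_{\epsilon_0}(S)$ are $O(\epsilon_0^{-2})$. This is at most $\epsilon_0T$ times a constant depending on $\alpha$.

For $S\ge33$, put $\epsilon=16\epsilon_0/(1-\alpha)$. If $\epsilon>\alpha/8$, then $R(S)\ge\epsilon_0T=\Omega_\alpha(T)$. Otherwise the algorithm satisfies both hypotheses of Lemma 4. Its two parts supply the two remaining terms, each capped at $T$. Taking the largest of the four lower bounds proves (b). ∎
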